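\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ph}{\varphi}
\newcommand{\lm}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\bar x}
\newcommand{\ow}{\bar w}
\newcommand{\ov}{\bar v}
\newcommand{\oz}{\bar z}
\newcommand{\olm}{\bar\lambda}

\title{An Elementary Proof of the Equivalence between Full Stability and Strong Regularity in Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Mordukhovich and Sarabi on composite problems with a convex piecewise linear outer function: a local minimizer is fully stable and nondegenerate if and only if the associated KKT system is strongly regular. The proof uses the classical implicit function theorem, the contraction principle, the multiplier rule, and elementary convexity. It involves neither generalized second derivatives nor second-order optimality conditions. The characterizations by strong Lipschitzian stability and by the strong second-order sufficient condition, the latter being an input of the original proof, follow as consequences.
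\end{abstract}

\noindent\textbf{Keywords} composite optimization $\cdot$ piecewise linear functions $\cdot$ nondegeneracy $\cdot$ full stability $\cdot$ tilt stability $\cdot$ strong regularity

\smallskip
\noindent\textbf{Mathematics Subject Classification} 49J52 $\cdot$ 90C30 $\cdot$ 90C31

\section{Introduction}

This paper concerns two notions of stability in parametric optimization. \emph{Full stability}, due to Levy, Poliquin, and Rockafellar \cite{lpr}, is a property of local minimizers. Robinson's \emph{strong regularity} \cite{rob80} is a property of the linearized Karush--Kuhn--Tucker (KKT) system. The main result of Mordukhovich and Sarabi \cite[Theorem~3.3]{ms} deals with composite problems whose outer function is \emph{convex piecewise linear} (CPWL). It states that strong regularity at a local minimizer amounts to full stability together with nondegeneracy.

The proof in \cite{ms} compares both properties with a \emph{strong second-order sufficient condition} (SSOSC). It imports the SSOSC characterization of full stability from \cite{ms16}, which rests on the second-order subdifferential criterion of \cite{lpr}, a second-order chain rule, and the calculations of \cite{ms15}. It also uses a characterization of full stability from \cite{mrs}. For the earlier theory in nonlinear programming see \cite{bsu,dr96,mr}, and for reducible constraints see \cite[Section~5.1]{bs} and \cite[Theorem~5.6]{mnr}. Recent papers obtain equivalences of this kind for wider classes of outer functions. Benko and Rockafellar \cite{br} work with coderivatives and strict graphical derivatives, Mordukhovich, Tang, and Wang \cite{mtw} with parabolic regularity and second-order subdifferential calculus, and Gfrerer and Outrata \cite{go} with subspace containing derivatives and quadratic bundles. These papers also study the Aubin property, which is not considered here.

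We prove the theorem of \cite{ms} without any of these tools. The linearized KKT system is itself the KKT system of a composite problem, which has the same inner Jacobian and the same Hessian of the Lagrangian as the given one. Under nondegeneracy, a change of variables makes the nonsmooth terms of any two such problems \emph{identical}, so Lipschitzian behavior of stationary points passes from one to the other by a contraction argument. It then remains to identify stationary points with minimizers.

The ingredients have known sources. Using nondegeneracy to remove the parameters from the constraints is Robinson's idea \cite{rob84,rob03}. The closest earlier work is \cite{rob03}, where variational conditions over perturbed sets are reduced in this way to a single affine variational inequality. Lemma~\ref{transfer} adapts this idea to compositions, and its contraction step is the one of \cite{rob80}. Lemma~\ref{minim}(a) is the classical persistence argument for strict minimizers; cf.\ \cite{bs,dr96}. Lemma~\ref{minim}(b) is a special case of results of Poliquin and Rockafellar \cite{pr} and Drusvyatskiy and Lewis \cite{dl}, and our direct proof borrows their convexification idea. What we contribute is the observation that these elementary steps, proved below in full, already give the whole theorem and also its SSOSC form.

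Section~2 fixes the definitions and normalizes the problem. Section~3 proves the main theorem. Section~4, which is not needed for that proof, deduces the other three theorems of \cite[Section~3]{ms}. Section~5 comments on the scope of the argument. We write $\B$ for the closed unit ball, $^*$ for transposition, and $\sigma_C(z):=\sup_{\lm\in C}\la\lm,z\ra$ for the support function of a set $C$.

\section{Definitions and Preliminary Reductions}

A CPWL function on $\R^m$ is a function of the form
\[
\theta(z)=\max_i\{\la a_i,z\ra-\alpha_i\}\ \text{ if }\ \la d_t,z\ra\le\beta_t\text{ for all }t,\qquad\theta(z)=\infty\ \text{ otherwise},
\]
with finitely many indices $i$ and $t$. Let $\ph_0\colon\R^n\times\R^d\to\R$ and $\Phi\colon\R^n\times\R^d\to\R^m$ be $\mathcal C^2$-smooth around $(\ox,\ow)$, and consider the problems
\[
\mathcal P(w,v):\qquad\text{minimize }\ \ph_0(x,w)+\theta(\Phi(x,w))-\la v,x\ra\ \text{ over }\ x\in\R^n.
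\]
With $L(x,w,\lm):=\ph_0(x,w)+\la\lm,\Phi(x,w)\ra$, their KKT system is
\begin{equation}\label{kkt}
v=\nabla_xL(x,w,\lm),\qquad\lm\in\partial\theta(\Phi(x,w)).
\end{equation}
Throughout the paper $(\ox,\olm)$ solves \eqref{kkt} for $(w,v)=(\ow,\ov)$, and
\[
\oz:=\Phi(\ox,\ow),\qquad A:=\nabla_x\Phi(\ox,\ow),\qquad H:=\nabla^2_{xx}L(\ox,\ow,\olm).
\]
Let $m_\gamma(w,v)$ and $M_\gamma(w,v)$ be the optimal value and the solution set of $\mathcal P(w,v)$ restricted to $\ox+\gamma\B$. A set-valued mapping has the \emph{single-valued Lipschitzian localization} (SVLL) property at a point $(\bar p,\bar y)$ of its graph if, near this point, the graph agrees with that of a Lipschitz function defined around $\bar p$.

\begin{definition}[\textbf{stability, regularity, and nondegeneracy}]\label{def}\leavevmode

\textbf{(a)} The point $\ox$ is a \emph{fully stable} local minimizer of $\mathcal P(\ow,\ov)$ if, for some $\gamma>0$, both $M_\gamma$ and $m_\gamma$ are single-valued and Lipschitz around $(\ow,\ov)$, with $M_\gamma(\ow,\ov)=\{\ox\}$. It is \emph{tilt-stable} if this holds with $w$ frozen at $\ow$.

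\textbf{(b)} The pair $(\ox,\olm)$ is \emph{strongly regular} if the solution map $(v_1,v_2)\mapsto(x,\lm)$ of
\begin{equation}\label{lin}
v_1=H(x-\ox)+A^*(\lm-\olm),\qquad\lm\in\partial\theta\big(\oz+A(x-\ox)+v_2\big)
\end{equation}
has the SVLL property at $(0,0,\ox,\olm)$.

\textbf{(c)} The \emph{nondegeneracy condition} ND holds if $A\R^n+S^\perp=\R^m$, where $S$ is the subspace parallel to the affine hull of $\partial\theta(\oz)$.
\end{definition}

In (a) the number $\gamma$ can be decreased at will, since $M_\gamma$ is continuous. In \cite{ms} condition ND is written with $\ker B$ in place of $S^\perp$, where $B$ is a matrix of rank $\dim S$ through which $\theta$ factors near $\oz$. The two subspaces coincide: subgradients of $\theta$ at $\oz$ are orthogonal to $\ker B$, and the dimensions agree.

We now normalize the data. Let $I_1$ and $I_2$ be the sets of indices $i$ and $t$ that are active at $\oz$. Discarding the inactive ones shows that $\partial\theta(\oz)=\operatorname{conv}\{a_i:i\in I_1\}+\operatorname{cone}\{d_t:t\in I_2\}$ and
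\begin{equation}\label{conic}
\theta(\oz+z)=\theta(\oz)+\la\olm,z\ra+\sigma_C(z)\ \text{ for small }z,\qquad C:=\partial\theta(\oz)-\olm.
\end{equation}
The set $C$ spans $S$, so $\sigma_C=\sigma_C\circ P$ for the orthogonal projector $P$ onto $S$. Replace
\[
\ph_0\ \text{ by }\ L(x,w,\olm)-\la\ov,x\ra,\qquad\Phi\ \text{ by }\ P(\Phi-\oz),\qquad\theta\ \text{ by }\ \sigma_C,\qquad\R^m\ \text{ by }\ S,
\]
and move $(\ox,\ow,\ov,\olm)$ to the origin. Near the reference point this only translates the minimizers and the solutions of \eqref{kkt} and \eqref{lin}, and it changes $m_\gamma$ by an affine function. Since \eqref{lin} depends locally on $v_2$ only through $Pv_2$, no property in Definition~\ref{def} is affected. Thus we assume in all proofs that the reference point is the origin, that $\ph_0$, $\nabla_x\ph_0$, and $\Phi$ vanish there, and that
\begin{equation}\label{normal}
\theta=\sigma_C,\qquad0\in C,\qquad\operatorname{span}C=\R^m.
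\end{equation}
Then $\partial\theta(z)=\{\lm\in C:\la\lm,z\ra=\theta(z)\}$, and \emph{ND says that $A$ is surjective}.

\begin{definition}[\textbf{admissible pairs}]
A pair $(\xi,\Upsilon)$ of $\mathcal C^2$-smooth functions of $x$ and of a finite-dimensional parameter $u$ is \emph{admissible} if
\[
\xi=0,\quad\nabla_x\xi=0,\quad\nabla^2_{xx}\xi=H,\quad\Upsilon=0,\quad\nabla_x\Upsilon=A\qquad\text{at }(x,u)=(0,0).
\]
\end{definition}

Such a pair defines the problems of minimizing $f(x,u)-\la v,x\ra$, where $f:=\xi+\theta\circ\Upsilon$. They have their own $m_\gamma$ and $M_\gamma$, and their KKT system is
\begin{equation}\label{kktu}
v=\nabla_x\xi(x,u)+\nabla_x\Upsilon(x,u)^*\lm,\qquad\lm\in\partial\theta(\Upsilon(x,u)).
\end{equation}
Let $\Sigma(u,v)$ be the set of \emph{stationary points}, i.e., of those $x$ satisfying \eqref{kktu} with some $\lm$. The SVLL property will always refer to the origin. The two main examples are
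\[
\text{the \emph{original pair} }(\ph_0,\Phi)\quad\text{and the \emph{quadratic pair} }\big(\tfrac12\la x,Hx\ra,\ Ax+u\big),
\]
for which \eqref{kktu} becomes \eqref{kkt} and \eqref{lin}, respectively.

Under ND, three standard facts hold for every admissible pair and all small $(x,u)$.

\medskip\noindent\textbf{Fact 1:} \emph{The multiplier in \eqref{kktu} is given by a $\mathcal C^1$ function of $(x,u,v)$ vanishing at the origin. Hence the solution map $(u,v)\mapsto(x,\lm)$ of \eqref{kktu} has the SVLL property if and only if $\Sigma$ has it.}

Indeed, $D:=\nabla_x\Upsilon(x,u)$ is surjective, and so $\lm=(DD^*)^{-1}D(v-\nabla_x\xi(x,u))$.

\medskip\noindent\textbf{Fact 2:} \emph{If $x$ is a local minimizer of $f(\cdot,u)-\la v,\cdot\ra$ with finite value, then $x\in\Sigma(u,v)$.}

This is the multiplier rule; cf.\ \cite[10.1 and 10.7]{rw}. To see it, complete $\Upsilon(\cdot,u)$ to a system of local coordinates, in which the cost is a smooth function plus the convex function $\theta$.

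\medskip\noindent\textbf{Fact 3:} \emph{If $\Psi$ is $\mathcal C^2$-smooth with $\Psi(0)=0$ and $\nabla\Psi(0)=A$, then there is a $\mathcal C^2$ mapping $X$ near the origin such that}
\begin{equation}\label{chart}
\Upsilon(X(y,u),u)=\Psi(y),\qquad X(0,0)=0,\qquad\nabla_yX(0,0)=I.
\end{equation}

Indeed, the derivatives of $\Upsilon(y+A^*\eta,u)-\Psi(y)$ at the origin are the invertible matrix $AA^*$ with respect to $\eta$ and zero with respect to $y$. The implicit function theorem gives a root $\eta(y,u)$ with $\eta(0,0)=0$ and $\nabla_y\eta(0,0)=0$. Put $X(y,u):=y+A^*\eta(y,u)$.

\section{Full Stability and Strong Regularity in Composite Models}

The first lemma shows that tilting a single admissible problem tests all perturbations of all of them.

\begin{lemma}[\textbf{transfer between admissible pairs}]\label{transfer}
Assume ND. If $\Sigma(0,\cdot)$ has the SVLL property for one admissible pair, then $\Sigma$ has it for every admissible pair.
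\end{lemma}

\begin{proof}
Let $(\psi,\Psi)$ be the first pair with its parameter set to zero, and let $s$ be the Lipschitzian localization of its stationary point map. Given another admissible pair $(\xi,\Upsilon)$, take $X$ from \eqref{chart}. Substitute $x=X(y,u)$ into \eqref{kktu}, multiply the equation by the invertible matrix $\nabla_yX(y,u)^*$, and add $\nabla\psi(y)$ to both sides. By \eqref{chart} and the chain rule, we get the equivalent system
\[
R(y,u,v)=\nabla\psi(y)+\nabla\Psi(y)^*\lm,\qquad\lm\in\partial\theta(\Psi(y)),
\]
where
\[
R(y,u,v):=\nabla\psi(y)+\nabla_yX(y,u)^*\big[v-\nabla_x\xi(X(y,u),u)\big].
\]
The mapping $R$ is $\mathcal C^1$-smooth. Since the bracket vanishes at the origin, we have there $R=0$ and $\nabla_yR=H-H=0$. Thus for small $(y,u,v)$,
\[
X(y,u)\in\Sigma(u,v)\iff y=s(R(y,u,v)).
\]
For a small $\delta>0$ and all sufficiently small $(u,v)$, the mapping $y\mapsto s(R(y,u,v))$ is $\frac12$-Lipschitz on $\delta\B$ and sends $0$ into $\frac\delta2\B$. It therefore has exactly one fixed point $y(u,v)$ in $\delta\B$. This point is Lipschitz in $(u,v)$ because $s\circ R$ is, and $y(0,0)=0$. As $(y,u)\mapsto(X(y,u),u)$ is a local diffeomorphism, $X(y(u,v),u)$ is the required localization of $\Sigma$.
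\end{proof}

The second lemma passes from stationary points to minimizers and back.

\begin{lemma}[\textbf{stationary points versus minimizers}]\label{minim}
Assume ND, and fix an admissible pair.

\textbf{\upshape(a)} If $0$ is a local minimizer of $f(\cdot,0)$ and $\Sigma$ has the SVLL property, then $0$ is fully stable. Moreover, $M_\gamma(u,v)=\Sigma(u,v)\cap\gamma\B$ for some $\gamma>0$ and all small $(u,v)$.

\textbf{\upshape(b)} If $0$ is a tilt-stable local minimizer of $f(\cdot,0)$, then $\Sigma(0,\cdot)$ has the SVLL property.
\end{lemma}

\begin{proof}
(a) Let $x(u,v)$ be the localization of $\Sigma$. Take $\gamma$ so small that $f(\cdot,0)\ge0$ on $2\gamma\B$ and $\Sigma(u,v)\cap\gamma\B=\{x(u,v)\}$ for small $(u,v)$. A zero of $f(\cdot,0)$ on the sphere $\|x\|=\gamma$ would be a local minimizer and hence, by Fact~2, a second stationary point. So $f(\cdot,0)>0$ on this sphere. By lower semicontinuity and compactness, the cost $f(x,u)-\la v,x\ra$ stays above a positive constant there for all small $(u,v)$.

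On the other hand, Fact~3 with $\Psi(y)=Ay$ provides points $X(0,u)\to0$ at which $\Upsilon$ vanishes, so the cost at these points tends to $0$ as $(u,v)\to0$. The minimum over $\gamma\B$ is therefore attained, and only at interior points. Fact~2 gives $M_\gamma(u,v)=\{x(u,v)\}$. For $x=x(u,v)$ and its multiplier $\lm$ we have
\[
m_\gamma(u,v)=\xi(x,u)+\la\lm,\Upsilon(x,u)\ra-\la v,x\ra,
\]
which is Lipschitz in $(u,v)$ by Fact~1.

(b) We omit the argument $u=0$, take $\gamma$ small, and write $M:=M_\gamma$. Fact~2 gives $M(v)\in\Sigma(v)$ for small $v$. It remains to show that $x=M(v)$ whenever $x\in\Sigma(v)$ and $(x,v)$ is small.

The multiplier of such a point satisfies $\|\lm\|\le1$ by Fact~1. By \eqref{normal}, the smooth function $\xi+\la\lm,\Upsilon\ra$ lies below $f$ and agrees with it at $x$, where its gradient is $v$. Taylor's formula thus gives $r>0$, independent of $(x,v)$, such that
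\begin{equation}\label{lower}
f(x')\ge f(x)+\la v,x'-x\ra-\tfrac r2\|x'-x\|^2\quad\text{for all }x'\in\gamma\B.
\end{equation}
The function $h(p):=\max_{y\in\gamma\B}\{\la p,y\ra-f(y)\}$ is finite and convex, with $h\ge0=h(0)$. Near the origin $\nabla h=M$, because $M$ is continuous and
\[
\la M(p),p'-p\ra\le h(p')-h(p)\le\la M(p'),p'-p\ra.
\]
Let $v'$ minimize $h(p)+\frac1{2r}\|p-v-rx\|^2$ over $p\in\R^n$. Comparison with $p=0$ shows that $\|v'\|\le2\|v+rx\|$, so $v'$ is small. Setting the gradient to zero gives $v-v'=r(x'-x)$ for $x':=M(v')$. The optimality of $x'$ and \eqref{lower} now yield
\[
0\ge f(x')-f(x)-\la v',x'-x\ra\ge\la v-v',x'-x\ra-\tfrac r2\|x'-x\|^2=\tfrac r2\|x'-x\|^2.
\]
Hence $x'=x$ and $v'=v$, that is, $x=M(v)$.
\end{proof}

We can now prove \cite[Theorem~3.3]{ms}. The first-order qualification condition assumed there is not needed.

\begin{theorem}[\textbf{equivalence of full stability and strong regularity}]\label{main}
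Let $\theta$ be CPWL, and let $(\ox,\olm)$ solve \eqref{kkt} for $(\ow,\ov)$. The following are equivalent:

\textbf{\upshape(i)} $\ox$ is a fully stable local minimizer of $\mathcal P(\ow,\ov)$, and ND holds.

\textbf{\upshape(ii)} $\ox\in M_\gamma(\ow,\ov)$ for some $\gamma>0$, and $(\ox,\olm)$ is strongly regular.
\end{theorem}

\begin{proof}
Since strong regularity is the SVLL property of \eqref{kktu} for the quadratic pair, it suffices to verify two claims.

\smallskip\noindent\textbf{Step 1:} \emph{If $0$ is tilt-stable and ND holds, then the solution map of \eqref{kktu} has the SVLL property for every admissible pair.}

Apply Lemma~\ref{minim}(b) to the original pair, and then Lemma~\ref{transfer} and Fact~1.

\smallskip\noindent\textbf{Step 2:} \emph{If $0$ is a local minimizer of $\mathcal P(0,0)$ and the solution map of \eqref{kktu} has the SVLL property for some admissible pair, then {\upshape(i)} holds.}

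Let $A^*\eta=0$. By \eqref{normal}, the convex set $C=\partial\theta(0)$ has interior points $\lm$ arbitrarily close to $0$. For small $t>0$, both $(0,\lm)$ and $(0,\lm+t\eta)$ solve \eqref{kktu} with $(u,v)=(0,A^*\lm)$. Local uniqueness forces $\eta=0$, so ND holds. (This is the relative interior argument from the proof of \cite[Theorem~3.2]{ms}.) By Fact~1 and Lemma~\ref{transfer}, the map $\Sigma$ of the original pair has the SVLL property, and Lemma~\ref{minim}(a) gives full stability.
\end{proof}

\section{Strong Stability and Second-Order Characterization}

This section recovers Theorems~3.1, 3.2, and 3.4 of \cite{ms}. For $\ov=0$, the point $\ox$ is called \emph{strongly Lipschitz stable} if the map $u\mapsto\Sigma(u,0)$ has the SVLL property at $(0,\ox)$ for every $\mathcal C^2$ pair $(\xi,\Upsilon)$ that reduces to $(\ph_0(\cdot,\ow),\Phi(\cdot,\ow))$ at $u=0$. This is a Lipschitzian form of Kojima's strong stability \cite{ko}. The normalization of Section~2 makes all such pairs admissible.

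\begin{corollary}[\textbf{further equivalent properties}]\label{cor}
Let $\ov=0$, and let $\ox$ be a local minimizer of $\mathcal P(\ow,0)$. Then each of the following is equivalent to the statements of Theorem~\ref{main}:

\textbf{\upshape(iii)} The solution map of \eqref{kkt} has the SVLL property at $(\ow,0,\ox,\olm)$.

\textbf{\upshape(iv)} $\ox$ is tilt-stable, and ND holds.

\textbf{\upshape(v)} $\ox$ is strongly Lipschitz stable, and ND holds.
\end{corollary}

\begin{proof}
Clearly (i) implies (iv). Step~1 above shows that (iv) implies (iii) and (v), and Step~2 that (iii) implies (i). Under (v), the pair $(\ph_0(x,0)-\la u,x\ra,\Phi(x,0))$ shows that $\Sigma(0,\cdot)$ has the SVLL property for the original pair. Then (i) follows from Lemmas~\ref{transfer} and~\ref{minim}(a).
\end{proof}

The assumption $\ov=0$ is no restriction, since $\la\ov,x\ra$ can be absorbed into $\ph_0$.

We turn to the second-order condition. In the original data, consider the cone $Z:=\{z:\sigma_C(z)=0\}$ with $C$ from \eqref{conic}. The \emph{composite SSOSC} requires that
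\begin{equation}\label{ssosc}
\la x,Hx\ra>0\quad\text{whenever }x\ne0\text{ and }Ax\in\operatorname{span}Z.
\end{equation}
To match this with the index form in \cite{ms}, write $\olm=\sum_{j\in J_1}\tau_ja_j+\sum_{t\in J_2}\mu_td_t$, where $J_1\subset I_1$, $J_2\subset I_2$, all coefficients are positive, and $\sum\tau_j=1$. The value $\sigma_C(z)$ is finite exactly when $\la d_t,z\ra\le0$ for all $t\in I_2$, and it is then the sum of nonnegative terms
\[
\sigma_C(z)=\sum_{j\in J_1}\tau_j\max_{i\in I_1}\la a_i-a_j,z\ra+\sum_{t\in J_2}\mu_t\la-d_t,z\ra.
\]
Hence $Z$ is described by $\la a_i-a_j,z\ra\le0$ for $(i,j)\in I_1\times J_1$ and $\la d_t,z\ra\le0$ for $t\in I_2$, with equality for $t\in J_2$. The span of a polyhedral cone is cut out by those constraints that hold as equalities on the whole cone. These are the constraints recorded by the index sets $\Gamma(J_1)$ and $\Gamma(J_2)$ of \cite{ms}, so the two formulations agree.

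\begin{theorem}[\textbf{second-order characterization}]\label{second}
The statements of Theorem~\ref{main} hold if and only if both ND and \eqref{ssosc} hold.
\end{theorem}

\begin{proof}
Assume ND. As $Z+S^\perp=Z$, the normalization preserves \eqref{ssosc}. Put $g(x):=\theta(Ax)$ and $K:=\{x:g(x)=0\}$. Since $A$ is surjective, \eqref{ssosc} says that $H$ is positive definite on $K-K$. Fact~3 with $u=0$ gives a local diffeomorphism $X(y)=y+o(\|y\|)$ such that $\Phi(X(y),0)=Ay$.

\smallskip\noindent\textbf{Step 1:} \emph{Full stability implies \eqref{ssosc}.}

The pair $(\ph_0(x,0)-\frac\ve2\|x\|^2,\Phi(x,0))$ with parameter $\ve$ is admissible. By Lemmas~\ref{transfer} and~\ref{minim}, we can fix $\ve>0$ such that $\Sigma(\ve,v)\cap\gamma\B=M_\gamma(\ve,v)$ for this pair and all small $v$. Take $k_1,k_2\in K$ and a small $t>0$, and put $x_i:=X(tk_i)$. The function $\theta$ attains its minimum $0$ at $\Phi(x_i,0)=tAk_i$. Thus $x_i$ is stationary, with multiplier $0$, for the tilt
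\[
v_i:=\nabla_x\ph_0(x_i,0)-\ve x_i=t(H-\ve I)k_i+o(t).
\]
Therefore $x_i\in M_\gamma(\ve,v_i)$, and adding the two optimality inequalities gives $\la v_1-v_2,x_1-x_2\ra\ge0$. Dividing by $t^2$ and letting $t\downarrow0$, we obtain $\la k_1-k_2,H(k_1-k_2)\ra\ge\ve\|k_1-k_2\|^2$.

\smallskip\noindent\textbf{Step 2:} \emph{Condition \eqref{ssosc} implies full stability.}

We use the familiar augmentation device. Let $\Pi$ be the orthogonal projector onto $K^\perp$. Since $H$ is positive definite on $\ker\Pi=K-K$, compactness of the unit sphere gives $\rho>0$ such that $\widehat H:=H+\rho\Pi$ is positive definite.

The function $g$ is the support function of the polyhedron $Q:=A^*C$, which contains $0$. On some ball $c\B$ this polyhedron coincides with the cone that it generates, namely the polar cone of $K$. The latter is invariant under translations by $K^\perp$. So if $q\in Q$ and $\|q\|<c$, then $q+t\Pi x\in Q$ as long as this vector stays in $c\B$. Apply this first to $q=0$ and then to a maximizer $q$ of $\la\cdot,x\ra$ over $Q$, that is, to $q\in\partial g(x)=A^*\partial\theta(Ax)$. We get
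\begin{equation}\label{poly}
g(x)\ge c\|\Pi x\|\ \text{ for all }x,\qquad\Pi x=0\ \text{ if }\partial g(x)\text{ contains some }q\text{ with }\|q\|<c.
\end{equation}
By the first part of \eqref{poly}, for small $y$ the cost of $\mathcal P(0,0)$ at $X(y)$ is
\[
\tfrac12\la y,Hy\ra+g(y)+o(\|y\|^2)\ge\tfrac12\la y,\widehat Hy\ra+o(\|y\|^2)\ge0,
\]
so $0$ is a local minimizer. By the second part, the inclusions $v\in Hx+\partial g(x)$ and $v\in\widehat Hx+\partial g(x)$ are equivalent for small $(x,v)$. The first describes $\Sigma(0,v)$ for the quadratic pair. The second has a unique solution, Lipschitz in $v$, because $\frac12\la x,\widehat Hx\ra+g(x)$ is strongly convex. Lemmas~\ref{transfer} and~\ref{minim}(a) complete the proof.
\end{proof}

\section{Conclusions}

The equivalence between nondegenerate full stability and strong regularity follows from one change of variables and a comparison of stationary points with minimizers. Section~3 uses piecewise linearity only through \eqref{conic}. Theorem~\ref{main} therefore holds, with the same proof, for every lower semicontinuous convex $\theta$ satisfying \eqref{conic}, such as a norm or the indicator function of a closed convex cone at $\oz=0$. Polyhedrality is needed only for the index form of the composite SSOSC and for its sufficiency, through \eqref{poly}. The parametric variational systems of \cite[Section~4]{ms} are a separate topic and are not treated here.

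\end{document}
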